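\documentclass[11pt,reqno]{amsart}

\usepackage{enumerate}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bR{\mathbb{R}}
\newcommand\bC{\mathbb{C}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cO{\mathcal{O}}
\newcommand\cP{\mathcal{P}}
\newcommand\cW{\mathcal{W}}

\begin{document}

\title[Multiplicative networks in high dimensions]
{Multiplicative Neural Networks in High Dimensions:\\ Locality and Cost of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A multiplicative unit is a product of activations of affine functions on $\bR^m$, and one such unit can form a localized bump. We prove a converse. For Gaussians, splines, and all other activations that piecewise solve nonsingular linear differential equations with polynomial coefficients, $n$ units with $m$ factors capture the energy of at most $C^mn$ narrow bumps on a grid. The directions and sizes of all weights are unrestricted.

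This gives an exponential separation from depth. An explicit ReLU network with two hidden layers of width $O(m)$ stays at distance at least $1/2$ in $L_2([0,1]^m)$ from every such network with $2^m$ units. For splines, a polynomial-size target gives the same separation against any prescribed polynomial number of factors.

We also prove a dichotomy for the choice of activation. If the activations solve differential equations of total degree at most $d$, then the $m$-th tensor power of a Schwartz function is either a single unit or needs exponentially many. The case $d=1$ is a recent theorem on Gaussian rank.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The approximation theory of a network architecture begins with density and continues with the number of units that a given target requires. For additive networks $\sum_j\alpha_j\sigma(w_j^Tx+b_j)$, density goes back to Cybenko \cite{cybenko}; see also \cite{pinkus}. An additive neuron is constant along hyperplanes. To obtain building blocks that are localized in all directions, Choi and Han \cite{choihan} proposed the \textit{multiplicative multilayer perceptron} (MMLP). We consider it in the form
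\begin{equation}
\label{eq:network}
F(x)=\sum_{j=1}^n\alpha_j\prod_{i=1}^k\sigma_{ij}\left(w_{ij}^Tx+b_{ij}\right),\qquad x\in\bR^m,
\end{equation}
where $w_{ij}\in\bR^m$ and $b_{ij}\in\bR$. The output weights $\alpha_j$ and the activations $\sigma_{ij}$ may be real or complex. Each product is a \textit{unit} with $k$ \textit{factors}. We call $F$ \textit{nondegenerate} if $k=m$ and every matrix $[w_{1j}\ \cdots\ w_{mj}]$ is invertible. The main result of \cite{choihan} concerns the Bessel potential spaces $H_p^\gamma$.

\begin{theorem}[Universal Approximation -- Choi and Han]
\label{thm:choihan}
Let $\gamma\ge0$, $1<p<\infty$, and $0\ne\sigma\in H_p^\gamma(\bR)$. The nondegenerate networks with $\sigma_{ij}=\sigma$ are dense in $H_p^\gamma(\bR^m)$.
\end{theorem}

This statement reads the same for every dimension and every activation, and the planar experiments in \cite{choihan} show similar localization for the two activations tested. We ask what changes when the units are counted.

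Consider first a function $g$ of one variable that consists of $R$ narrow bumps. It is a sum of $R$ localized neurons. In $m$ variables, the function
\[
g^{\otimes m}(x):=g(x_1)g(x_2)\cdots g(x_m)
\]
has $R^m$ bumps. A network that may add before it multiplies computes it with $mR$ neurons, while the obvious MMLP spends one unit on each bump. It is not clear that the obvious MMLP is close to the best one. A unit can be long, thin and oblique, so that it meets many bumps. Moreover, units with very large output weights can cancel almost completely, and what remains need not resemble any of them. Estimates for a single unit therefore do not give estimates for a network.

Earlier exponential lower bounds concern three other situations. For additive networks, depth separations were proved in \cite{eldan,daniely,venturi} and, recently, in \cite{safran,zhuren}. In particular, Zhu and Ren \cite{zhuren} treat sums of arbitrary ridge functions on a cube with no bound on the weights. Their argument uses the fact that each summand depends on one direction, whereas a multiplicative unit depends on all $m$. For products of functions of the coordinates $x_1,\dots,x_m$, the problem is one of tensor rank \cite{bazarkhanov,cohen}. Tensor rank does not apply to \eqref{eq:network}, because each unit has its own coordinates, and in any case $g^{\otimes m}$ has tensor rank one. The closest work comes from quantum information. Wei, Wu, Liu and Liu \cite{wei} proved that tensor powers of a non-Gaussian state cannot be approximated by fewer than exponentially many Gaussian states, and Reardon-Smith \cite{reardon} obtained related bounds. Since a nondegenerate unit with Gaussian activation is a Gaussian function on $\bR^m$, the result of \cite{wei} is a lower bound for the MMLP with that one activation.

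In this paper we show that cancellation cannot overcome locality for a class of activations that includes splines, rational functions and GELU, with any number of factors. We then show that the Gaussian is the first level of an infinite hierarchy of activations, with exponential gaps between levels.

We write $Q=[0,1]^m$ and $\hat\phi(\xi)=\int\phi(t)e^{-i\xi t}dt$, and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. The letter $C$ denotes an absolute constant and $C_\nu$ a constant depending only on $\nu$. Both may change from line to line.

\begin{definition}[Activation classes]
Let $\nu\ge2$ be an integer. A function $\sigma$ belongs to $\cA_\nu$ if $\bR$ can be divided into at most $\nu$ closed intervals $J$ with disjoint nonempty interiors such that, in the interior of each $J$, $\sigma$ is the first component of a solution $U:J\to\bC^\nu$ of
\begin{equation}
\label{eq:ode}
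a(t)U'(t)=B(t)U(t).
\end{equation}
Here $a$ and the entries of the matrix $B$ are polynomials of degree at most $\nu$, which may depend on $J$, and $a$ has no zero on $J$. The subclass $\cP_\nu$ consists of the piecewise polynomials with at most $\nu$ pieces, each of degree less than $\nu$. Continuity is not required.
\end{definition}

Examples are listed in Table~\ref{tab:activation}. Both classes contain the constant $1$, so there is no loss in assuming $k\ge m$.

\begin{definition}[Admissible kernels]
Let $R\ge2$ be an integer, and let $\Gamma_R$ be the set of centers of the $R^m$ congruent subcubes of $Q$. A function $\phi\in L_2(\bR)$ is \textit{$R$-admissible} if it vanishes outside $[-\frac1{2R},\frac1{2R}]$ and, for some $N\ge R^2$,
\begin{equation}
\label{eq:admissible}
|\hat\phi(\xi)|^2\le\frac{N}{N^2+\xi^2},\qquad\xi\in\bR.
\end{equation}
For $y\in\Gamma_R$ we set $\phi_y(x)=\prod_{i=1}^m\phi(x_i-y_i)$.
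\end{definition}

The basic example is the narrow bump
\begin{equation}
\label{eq:bump}
\phi=(5\delta)^{-1/2}\,1_{[-\delta/2,\delta/2]},\qquad0<\delta\le R^{-2},
\end{equation}
which satisfies \eqref{eq:admissible} with $N=1/\delta$. Our first theorem says that, when tested against such kernels, a network behaves like a vector with $K^mn$ nonzero entries.

\begin{theorem}[Locality inequality]
\label{thm:locality}
Let $F$ be of the form \eqref{eq:network} with $k\ge m$ and arbitrary weights. Suppose that
\begin{enumerate}[(i)]
\item all $\sigma_{ij}$ belong to $\cA_\nu$, and $K=C_\nu^{k/m}$; or
\item all $\sigma_{ij}$ belong to $\cP_\nu$, and $K=C\nu^2(k/m)^3$.
\end{enumerate}
Then, for every $R\ge2$ and every $R$-admissible $\phi$,
\begin{equation}
\label{eq:locality}
\sum_{y\in\Gamma_R}|\langle F,\phi_y\rangle|\le\sqrt{K^mn}\;\|F\|_{L_2(Q)}.
\end{equation}
In particular, let $\delta\le R^{-2}$, and let $f$ be a sum, with arbitrary signs, of the indicators of $M$ cubes $y+[-\delta/2,\delta/2]^m$ with distinct centers $y\in\Gamma_R$. Then
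\begin{equation}
\label{eq:bumps}
\|f-F\|_{L_2(Q)}^2\ge\left(1-\frac{(5K)^mn}{M}\right)\|f\|_{L_2(Q)}^2.
\end{equation}
\end{theorem}

Narrow bumps occupy a small part of $Q$. Condition \eqref{eq:admissible} also allows oscillating kernels that fill their cells, and these lead to a target of size one on the whole cube. Set
\[
\theta(t)=2\pi R\int_0^t\left(\lfloor R^2s\rfloor\bmod R\right)ds,\qquad T(s)=1-\frac2\pi\operatorname{dist}(s,2\pi\bZ),
\]
and
\begin{equation}
\label{eq:target}
f_R(x)=T\big(\theta(x_1)+\cdots+\theta(x_m)\big),\qquad x\in Q.
\end{equation}
Periodic functions of a sum of univariate splines were also used as targets in \cite{venturi,zhuren}.

\begin{theorem}[Separation from two hidden layers]
\label{thm:depth}
The function $f_R$ takes values in $[-1,1]$, is $4R^2$-Lipschitz in each variable, and is computed exactly on $Q$ by a ReLU network with two hidden layers of width at most $mR^2$. Let $F$ be of the form \eqref{eq:network} with $k\ge m$. Suppose that (i) or (ii) of Theorem~\ref{thm:locality} holds, with suitably enlarged constants, or that
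\begin{enumerate}
\item[(iii)] each $\sigma_{ij}$ is $\tanh$ or the logistic function, and
\[
K=C(k/m)^3\log^2\Big(k\big(2+\textstyle\sum_j|\alpha_j|\big)\Big).
\]
\end{enumerate}
If $1\le n\le(R/K)^m$, then
\[
\|f_R-F\|_{L_2(Q)}\ge\frac12.
\]
\end{theorem}

For $k=m$ and activations in $\cA_\nu$, the choice $R=\lceil2K\rceil$ gives a target of width $O(m)$ that needs more than $2^m$ units. For splines and any $k$, the same choice gives a target whose width is polynomial in $k$.

In these two theorems the target must be sufficiently complicated in each variable. The last theorem has no such threshold, and it applies to targets whose factors are arbitrarily close to the activation.

\begin{definition}[Degree of an activation]
For $d\ge1$, let $\cO_d$ be the set of all $\sigma\in L_2(\bR)$ that satisfy, in the sense of distributions, an equation
\[
\sum_{a+b\le d}c_{ab}\,t^a\sigma^{(b)}(t)=0
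\]
with complex coefficients $c_{ab}$ that are not all zero.
\end{definition}

\begin{theorem}[Dichotomy for activations]
\label{thm:dichotomy}
Let $d\ge1$, and let $g$ be a Schwartz function with $\|g\|_{L_2(\bR)}=1$. If $g\in\cO_d$, then $g^{\otimes m}$ is a single unit with activations in $\cO_d$. If $g\notin\cO_d$, then there is $\kappa=\kappa(g,d)\in(0,1)$ such that
\[
\|g^{\otimes m}-F\|_{L_2(\bR^m)}^2\ge1-2n\kappa^m
\]
for all $m,n\ge1$ and all nondegenerate networks \eqref{eq:network} with $\sigma_{ij}\in\cO_d$ and arbitrary weights.
\end{theorem}

\begin{remark}[Sharpness]
\label{rem:sharp}
With an indicator activation, keeping $n$ of the $M$ cubes leaves the squared error $(1-n/M)\|f\|_{L_2}^2$. Thus \eqref{eq:bumps} is optimal up to the factor $(5K)^m$. Some exponential factor is needed, since one unit produces $2^m$ cubes when $\sigma$ is the indicator of two intervals. The scale $R^{-2}$ is also optimal. Indeed, for $F=1$ and a bump \eqref{eq:bump} of any width $\delta\le1/R$, the left side of \eqref{eq:locality} equals $(R^2\delta/5)^{m/2}$.

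A step function on $(8mR^2)^m$ cubes is uniformly within $1/4$ of $f_R$. Hence, for indicator activations and $R\ge\max(m,K^2)$, the logarithm of the number of units needed in Theorem~\ref{thm:depth} has the exact order $m\log R$.
\end{remark}

\begin{remark}[The hierarchy of activations]
The nonzero members of $\cO_1$ are the Gaussians with complex parameters. For $d=1$, therefore, the exponential lower bound in Theorem~\ref{thm:dichotomy} is due to \cite{wei}. To our knowledge it is new for all $d\ge2$.

The functions $1_{[0,1]}$ and $(1+t^2)^{-1}$ belong to $\cO_3$. More generally, every $\sigma\in\cA_\nu\cap L_2(\bR)$ belongs to some $\cO_d$. By \eqref{eq:ode}, its piecewise derivatives are linearly dependent over $\bC(t)$, and multiplication by a polynomial removes the terms supported at the breakpoints. In contrast, $g=\tanh'$ has infinitely many complex poles, so it belongs to no $\cO_d$. Consequently, for each such $\sigma$, a nondegenerate network needs exponentially many units to imitate \textit{one} unit with activation $\tanh'$.

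There are infinitely many distinct levels. Division with remainder shows that every operator annihilating $e^{-t^{2j}}$ is a left multiple of $\frac d{dt}+2jt^{2j-1}$. Total degrees add under composition, so $e^{-t^{2j}}\in\cO_d$ exactly when $d\ge2j-1$. No member of the sequence $e^{-t^2},e^{-t^4},e^{-t^6},\dots$ can imitate a later one at subexponential cost.
\end{remark}

\begin{remark}[Bessel potential and Zygmund norms]
For $p\ge2$ and $\gamma\ge0$ we have $\|u\|_{L_2(Q)}\le\|u\|_{L_p(\bR^m)}\le\|u\|_{H_p^\gamma(\bR^m)}$. The Zygmund norms of \cite{choihan} also dominate $\|u\|_{L_2(Q)}$. The proof of Theorem~\ref{thm:depth} gives the lower bound $0.51$. The theorem therefore holds in all these norms, with $f_R$ replaced by any function in $C_c^\infty(\bR^m)$ that is within $0.01$ of it on $Q$.
\end{remark}

\begin{remark}[Role of the assumption on the activation]
Smoothness and decay of $\sigma$ are not sufficient for Theorem~\ref{thm:locality}. Following Maiorov and Pinkus \cite{maiorov}, one can build a Schwartz function that contains a small multiple of every rational polynomial on some unit interval. With this activation, every real product $g^{\otimes m}$ is a limit of single units in $L_2(Q)$.

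For $\tanh$ and the logistic function we have not removed all restrictions on the output weights. The restriction in (iii) is mild, however. If $k=m\le R$ and $\sum_j|\alpha_j|\le\exp(R^{1/4})$, then at least $(\sqrt R/C)^m$ units are needed, whatever the inner weights are.
\end{remark}

\begin{table}[ht]
\centering
\caption{Activations covered by Theorem~\ref{thm:depth}.}
\label{tab:activation}
\begin{tabular}{p{5.4cm} p{1cm} p{5cm}}
\hline
Examples & Case & Dependence on the weights\\
\hline
Gaussian, GELU, ELU, erf, arctan, softsign, sine, rational functions without real poles & (i) & None\\
\hline
ReLU and its powers, sign, indicators of intervals, B-splines & (ii) & None\\
\hline
$\tanh$, logistic function & (iii) & $K$ depends on the logarithm of the output weights\\
\hline
\end{tabular}
\end{table}

\section{Theoretical Analysis}
\label{sec:theory}

This section contains the proofs of Theorems~\ref{thm:locality}, \ref{thm:depth} and~\ref{thm:dichotomy}, followed by two remarks. One construction is deferred to Appendix~\ref{app:construction}. Theorem~\ref{thm:choihan} is not used.

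Let $\cW_r$ be the span of the operators $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le r$; the number of variables will be clear from the context. This space is also spanned by the operators $\partial^\beta x^\alpha$ with $|\alpha|+|\beta|\le r$, and it is preserved by invertible affine changes of variables. For a distribution $u$, set
\[
h_u(r):=\dim\{Au:A\in\cW_r\}.
\]
The reason for using this quantity is that it does not depend on the output weights:
\begin{equation}
\label{eq:subadditive}
h_{\alpha_1u_1+\cdots+\alpha_nu_n}(r)\le h_{u_1}(r)+\cdots+h_{u_n}(r).
\end{equation}
We show that $h_u$ is small for a unit, and large for every function that correlates with one of our targets.

The function $h_u$ is the Hilbert function in Bernstein's theory of holonomic modules \cite{bernstein}. As a complexity measure, it is a relative of Kayal's shifted partial derivatives \cite{kayal}. To pass from dimension to approximation we compare the trace, the rank and the Hilbert--Schmidt norm of a matrix. This standard device is used for ridge functions in \cite{zhuren}, and ranks of maps $A\mapsto Au$ are used for fermionic Gaussian states in \cite{reardon}. We need it in the following form.

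\begin{lemma}
\label{lem:rank}
Let $(F_s)$ and $(e_s)$ be finite families in a Hilbert space. Suppose that the $F_s$ span a space of dimension at most $D$, and that the Gram matrix of $(e_s)$ has norm at most $\mu$. Then
\[
\sum_s|\langle F_s,e_s\rangle|\le(D\mu)^{1/2}\Big(\sum_s\|F_s\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the span of the $F_s$, and let $(z_l)$ be an orthonormal basis of this span. Then $\sum_s\|Pe_s\|^2=\sum_l\sum_s|\langle z_l,e_s\rangle|^2\le D\mu$. Since $\langle F_s,e_s\rangle=\langle F_s,Pe_s\rangle$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We shall also use the fact that, for $F\neq0$,
\begin{equation}
\label{eq:distance}
\|f-F\|^2\ge\|f\|^2-|\langle F,f\rangle|^2/\|F\|^2.
\end{equation}

\subsection{The dimension generated by one unit}

The space $\cW_r$ has dimension $\binom{2m+r}{2m}$, which is at least $(r/2m)^{2m}$. For a unit, the exponent is halved.

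\begin{lemma}
\label{lem:unit}
Let $u=\prod_{i=1}^k\sigma_i(\ell_i(x))$, where $k\ge m$ and the $\ell_i$ are real affine functions. For $r\ge m$,
\[
h_{1_Qu}(r)\le(K_0r/m)^m,
\]
where $K_0=C_\nu^{k/m}$ if all $\sigma_i\in\cA_\nu$, and $K_0=C\nu^2(k/m)^3$ if all $\sigma_i\in\cP_\nu$.
\end{lemma}

\begin{proof}
\textit{Step 1: one polytope.} Let $P$ be a compact convex polytope with nonempty interior, and let $v$ be smooth near $P$. Suppose that there are functions $v_1,\dots,v_L$ and an integer $D\ge r$ such that every element of $\cW_rv$ has the form $\sum_lq_lv_l$ on $P$, with polynomials $q_l$ of degree at most $D$. We claim that
\begin{equation}
\label{eq:polytope}
h_{1_Pv}(r)\le\#\{\text{faces of }P\}\cdot L\binom{m+2D}{m},
\end{equation}
where $P$ itself counts as a face.

For a face $G$, let $\delta_G$ be the $(\dim G)$-dimensional surface measure on $G$. Let $X$ be the span of all distributions $q(\partial)(w\delta_G)$, where $G$ is a face, $w\in\cW_rv$, and $q(\partial)$ is a polynomial of degree at most $r$ in the derivatives normal to $G$. If $\dim G=m'$, the restrictions $w|_G$ span a space of dimension at most $L\binom{m'+D}{m'}$. Thus $G$ contributes at most
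\[
\binom{m-m'+r}{m-m'}\,L\binom{m'+D}{m'}\le L\binom{m+2D}{m}
\]
to $\dim X$. It remains to prove that $\cW_r(1_Pv)\subset X$.

We show by induction on $i$ that $q(\partial)(w\delta_G)\in X$ for every face $G$, every polynomial $q$ of degree at most $i\le r$ in all $m$ derivatives, and every $w\in\cW_{r-i}v$. The case $i=0$ is clear. For $i\ge1$, write
\[
q(\partial)=q_0(\partial)+\sum_\zeta q_\zeta(\partial)\,\partial_\zeta,
\]
where $q_0$ contains only normal derivatives, $\zeta$ runs over a basis of the tangent space of $G$, and $\deg q_\zeta\le i-1$. The first term maps $w\delta_G$ into $X$. For the others, the divergence theorem in $G$ gives
\[
\partial_\zeta(w\delta_G)=(\partial_\zeta w)\delta_G-\sum_{G'}(\zeta\cdot n_{G'})\,w\delta_{G'},
\]
where $G'$ runs over the facets of $G$ and $n_{G'}$ is the outer unit normal within $G$. The induction hypothesis applies to each term. Taking $G=P$, $q(\partial)=\partial^\beta$ and $w=x^\alpha v$ proves \eqref{eq:polytope}.

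We shall use $D=3\nu(r+k)$. Since $r,k\ge m$, this choice gives
\begin{equation}
\label{eq:binomial}
\binom{m+2D}{m}\le\left(\frac{7e\nu(r+k)}{m}\right)^m\le\left(14e\nu\cdot\frac km\cdot\frac rm\right)^m.
\end{equation}

\textit{Step 2: activations in $\cA_\nu$.} A factor with constant $\ell_i$ is a scalar, so we may assume that all $\ell_i$ are nonconstant. Choose one interval $J_i$ for each $\sigma_i$, and let $P=Q\cap\bigcap_i\ell_i^{-1}(J_i)$. Almost everywhere, $1_Qu$ is the sum of the functions $1_Pv$ over those $P$ with nonempty interior. Here $v=\prod_iU_{i,1}(\ell_i)$, and $U_i=(U_{i,1},\dots,U_{i,\nu})$ solves a system \eqref{eq:ode} whose leading coefficient $a_i$ has no zero on $J_i$. In particular, $U_i$ extends smoothly to a neighborhood of $J_i$. There are at most $\nu^k$ polytopes. Each is an intersection of $k+m$ slabs, possibly unbounded, and so has at most $3^{k+m}\le9^k$ faces.

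For a solution of \eqref{eq:ode} we have $U^{(j)}=a^{-j}B_jU$, where $B_0=I$ and $B_{j+1}=aB_j'-ja'B_j+B_jB$. Hence $\deg B_j\le\nu j$. A derivative of $v$ of order at most $r$ is a linear combination of products $\prod_iU_{i,1}^{(j_i)}(\ell_i)$ with $\sum_ij_i\le r$. Set $s=\lceil r/k\rceil$ and $c_i=\lceil j_i/s\rceil$, so that $\sum_ic_i\le2k$. Such a product is a combination of the functions
\[
\prod_{i=1}^ka_i(\ell_i)^{-sc_i}\,U_{i,l_i}(\ell_i),\qquad1\le l_i\le\nu,
\]
with polynomial coefficients of degree at most $2\nu sk\le2\nu(r+k)$. There are at most $\binom{3k}{k}\le8^k$ vectors $(c_i)$. Step 1 therefore applies with $L=(8\nu)^k$ and $D=3\nu(r+k)$. Summing over $P$, and using \eqref{eq:binomial} and $(k/m)^m\le e^k$, we obtain $h_{1_Qu}(r)\le C_\nu^k(r/m)^m$.

\textit{Step 3: activations in $\cP_\nu$.} Now $v$ is a polynomial of degree at most $\nu k$, so we may take $L=1$. The polytopes correspond to distinct cells of an arrangement of at most $\nu k$ hyperplanes. Their number is at most $\sum_{j\le m}\binom{\nu k}{j}\le(e\nu k/m)^m$. A face of $P$ is determined by its affine hull, which is the intersection of at most $m$ of at most $4k$ bounding hyperplanes. Hence $P$ has at most $(4ek/m)^m$ faces. Multiplying these two bounds by \eqref{eq:binomial} completes the proof.
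\end{proof}

\subsection{The locality inequality}

The next estimate holds for arbitrary functions.

\begin{lemma}
\label{lem:sampling}
Let $F\in L_2(\bR^m)$ vanish outside $Q$, and let $\phi$ be $R$-admissible. Then
\[
\Big(\sum_{y\in\Gamma_R}|\langle F,\phi_y\rangle|\Big)^2\le\left(\frac CR\right)^mh_F(2mR)\,\|F\|_{L_2}^2.
\]
\end{lemma}

The idea is as follows. In one variable, a polynomial of degree $R$ can select one of the $R$ kernels. A rational function of $d/dt$ of degree $R$ can then move that kernel to $R$ almost orthogonal positions near its cell. This produces $R^2$ independent directions for each variable, while Lemma~\ref{lem:unit} allows a unit only $O(K_0R)$.

\begin{proof}
\textit{Step 1: selecting a cell.} Let $R'$ be the odd integer in $\{R,R+1\}$, and set
\[
p(t)=\frac{\sin(R'\arcsin t)}{R't}.
\]
This is a real polynomial of degree $R'-1\le R$, and $|p(t)|\le\min\{1,(R|t|)^{-1}\}$ on $[-1,1]$. With $p_y(x)=\prod_ip(x_i-y_i)$, it follows that
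\begin{equation}
\label{eq:partition}
\sum_{y\in\Gamma_R}p_y(x)^2\le C^m,\qquad x\in Q.
\end{equation}
Since $R'\arcsin(1/R)\le\pi/2$, we have $p\ge2/\pi$ on $[-1/R,1/R]$. On the same interval, Bernstein's inequality for polynomials gives $|p^{(j)}|\le CR^j$ for $j\le3$.

Fix $\chi\in C_c^\infty((-1,1))$ equal to $1$ on $[-1/2,1/2]$. The functions $\eta_0(t)=\chi(Rt)/p(t)$ and $\eta_1(t)=Rt\,\eta_0(t)$ have Fourier transforms bounded by $CR^{-1}(1+|\xi|/R)^{-3}$. Put $\psi=\phi\eta_0$, so that $p\psi=\phi$ and $Rt\psi=\phi\eta_1$. The weight $\omega(\xi)=N^{1/2}(N^2+\xi^2)^{-1/2}$ satisfies $\omega(\xi-s)\le(1+|s|/R)\,\omega(\xi)$. Convolving $|\hat\phi|\le\omega$ with $|\hat\eta_0|$ and $|\hat\eta_1|$, we obtain
\begin{equation}
\label{eq:psi}
|\hat\psi(\xi)|+R\,|\hat\psi'(\xi)|\le C\omega(\xi).
\end{equation}

\textit{Step 2: moving the kernel.} Let $V$ be the unitary Fourier multiplier with symbol
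\[
v(\xi)=\frac{N+i\xi}{N-i\xi}=e^{2i\arctan(\xi/N)}.
\]
As $\xi$ runs over $\bR$, the point $v(\xi)$ goes once around the unit circle, with speed $|v'|=2\omega^2\le2/N$. For a polynomial $q(z)=\sum_{b=0}^{R-1}c_bz^b$, Parseval's identity on the circle gives
\[
\int|q(v)|^2\omega^2\,d\xi=\pi\sum_b|c_b|^2,\qquad\int|q'(v)|^2\omega^2\,d\xi\le\pi R^2\sum_b|c_b|^2.
\]
We apply Plancherel's theorem to $q(v)\hat\psi$ and to its derivative. By \eqref{eq:psi} and $N\ge R^2$,
\[
\int(1+R^2t^2)\,|q(V)\psi|^2\,dt\le C\left(1+\frac{R^4}{N^2}\right)\sum_b|c_b|^2\le C\sum_b|c_b|^2.
\]
Let $t_a=(a-\frac12)/R$ for $1\le a\le R$. The operator $V$ commutes with translations, and $\sum_a(1+R^2(t-t_a)^2)^{-1}\le C$ on $\bR$. The Cauchy--Schwarz inequality in $a$ therefore yields
\[
\Big\|\sum_{a,b}c_{ab}V^b\psi(\cdot-t_a)\Big\|_{L_2}^2\le C\sum_{a,b}|c_{ab}|^2.
\]
In other words, the Gram matrix of these $R^2$ functions has norm at most $C$.

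\textit{Step 3: counting.} For $y\in\Gamma_R$ and $b\in\{0,\dots,R-1\}^m$, write $V^b=V^{b_1}\otimes\cdots\otimes V^{b_m}$ and $\psi_y(x)=\prod_i\psi(x_i-y_i)$. Define
\[
F_{y,b}=V^b(p_yF),\qquad e_{y,b}=V^b\psi_y.
\]
The Gram matrix of $(e_{y,b})$ is a tensor power of the matrix in Step 2, so its norm is at most $C^m$. By unitarity and \eqref{eq:partition},
\[
\langle F_{y,b},e_{y,b}\rangle=\langle F,\phi_y\rangle,\qquad\sum_{y,b}\|F_{y,b}\|_{L_2}^2\le(CR)^m\|F\|_{L_2}^2.
\]
As tempered distributions,
\[
F_{y,b}=\prod_{i=1}^m(N-\partial_i)^{-R}\left[\prod_{i=1}^m(N+\partial_i)^{b_i}(N-\partial_i)^{R-b_i}\,(p_yF)\right].
\]
The expression in brackets belongs to $\cW_{2mR}F$, and the operator in front does not depend on $(y,b)$. Hence the $F_{y,b}$ span a space of dimension at most $h_F(2mR)$. Lemma~\ref{lem:rank} gives
\[
R^m\sum_y|\langle F,\phi_y\rangle|\le\big(C^mh_F(2mR)\big)^{1/2}(CR)^{m/2}\|F\|_{L_2},
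\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:locality}]
By \eqref{eq:subadditive} and Lemma~\ref{lem:unit}, $h_{1_QF}(2mR)\le n(2K_0R)^m$. Lemma~\ref{lem:sampling}, applied to $1_QF$, gives \eqref{eq:locality} with $K=CK_0$. For the second assertion, use the kernel \eqref{eq:bump}. Then $|\langle F,f\rangle|^2\le(5\delta)^mK^mn\|F\|_{L_2(Q)}^2$ and $\|f\|_{L_2(Q)}^2=M\delta^m$, so \eqref{eq:bumps} follows from \eqref{eq:distance}.
\end{proof}

\subsection{Separation from two hidden layers}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
On $[0,1]$, the function $\theta$ is continuous and has $R^2$ linear pieces, with $\theta(0)=0$, $0\le\theta'\le2\pi R^2$ and $\theta(1)=\pi R(R-1)$. Thus $\Theta(x)=\sum_i\theta(x_i)$ is a linear combination of $mR^2$ ReLU neurons and takes values in $[0,\pi mR^2]$. On this interval $T$ has $mR^2$ linear pieces, of slope $\pm2/\pi$. This proves the assertions about $f_R$.

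We next estimate, for integers $j\ne0$,
\[
I_j(\xi)=\int_0^{1/R}e^{i(j\theta(t)-\xi t)}\,dt.
\]
On $[0,1/R]$, the derivative $j\theta'-\xi$ of the phase is monotone. Its values are $2\pi|j|R$ apart, and each is taken on an interval of length $R^{-2}$. The set where its modulus is less than $\lambda$ is therefore an interval of length at most $(\lambda/(\pi|j|R)+1)R^{-2}$. On each of the at most two remaining intervals, the second mean value theorem bounds the integral by $4/\lambda$. Taking $\lambda=|j|^{1/2}R^{3/2}$, we get
\begin{equation}
\label{eq:oscillatory}
|I_j(\xi)|\le9|j|^{-1/2}R^{-3/2}+R^{-2}.
\end{equation}
In the same way, $|I_j(\xi)|\le8/|\xi|$ for $|\xi|\ge4\pi|j|R^2$.

Let $1\le|j|\le R$ and $N=|j|R^2$. These bounds show that $\sqrt R\,|I_j(\xi)|$ is at most $10/\sqrt N$ for all $\xi$, and at most $8\sqrt N/|\xi|$ for $|\xi|\ge4\pi N$. Hence, for an absolute constant $c>0$, the function
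\[
\phi(t)=c\sqrt R\,e^{ij\theta(t+1/(2R))}\,1_{\{|t|\le1/(2R)\}}
\]
is $R$-admissible. Since $\theta'$ has period $1/R$, we have $e^{ij\Theta}=(c\sqrt R)^{-m}\sum_y\epsilon_y\phi_y$ almost everywhere on $Q$, with $|\epsilon_y|=1$.

Consider cases (i) and (ii), and let $K_1$ be the constant of Theorem~\ref{thm:locality}. With all norms and inner products taken in $L_2(Q)$, that theorem gives
\[
|\langle F,e^{ij\Theta}\rangle|\le\beta\|F\|\quad(1\le|j|\le R),\qquad\beta^2:=n\left(\frac{K_1}{c^2R}\right)^m.
\]
We use the Fourier series
\[
T(s)=\sum_{j\text{ odd}}\frac{4}{\pi^2j^2}e^{ijs},\qquad T(s)^2=\frac13+\sum_{j\ne0}\frac{2}{\pi^2j^2}e^{2ijs}.
\]
The coefficients of $T$ have sum $1$, and those with $|j|>R$ have sum at most $1/R$. Hence $|\langle F,f_R\rangle|\le(\beta+1/R)\|F\|$. Moreover, \eqref{eq:oscillatory} gives $|\int_0^1e^{ij\theta}dt|\le10R^{-1/2}$ for every $j\ne0$, so that $\|f_R\|^2\ge\frac13-(10R^{-1/2})^m$.

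Let $K\ge\max\{10^4K_1/c^2,10^6\}$. If $1\le n\le(R/K)^m$, then $R\ge10^6$ and $\beta\le10^{-2}$. By \eqref{eq:distance},
\[
\|f_R-F\|^2\ge\frac13-10^{-2}-(0.011)^2>(0.56)^2.
\]

Finally, consider case (iii). The function $\tanh$ is holomorphic and bounded for $|\operatorname{Im}z|\le1$. Divide $[1-\nu/2,\nu/2-1]$ into $\nu-2$ unit intervals. On each of them, replace $\tanh$ by its Taylor polynomial of degree $\nu-1$ at the midpoint, and outside them replace it by $\pm1$. The result belongs to $\cP_\nu$ and has uniform error $\eta\le C2^{-\nu}$. The same holds for the logistic function $\frac12(1+\tanh(t/2))$. When $k\eta\le1$, replacing every activation in this way changes $F$ by at most
\[
\big((1+\eta)^k-1\big)\sum_j|\alpha_j|\le2k\eta\sum_j|\alpha_j|.
\]
For $\nu=\lceil C\log(k(2+\sum_j|\alpha_j|))\rceil$ we have $k\eta\le1$, and the change is at most $0.05$. Case (ii) now gives $\|f_R-F\|\ge0.51$.
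\end{proof}

\subsection{The dichotomy for activations}

In Lemma~\ref{lem:sampling} we could afford to lose a constant factor in each variable. This is no longer possible. We shall give an operator of degree $r$ the weight $\tau^r$, with $\tau$ small. A differential equation of degree $d$ then saves only about $\tau^d$ per variable, so every loss must be $O(\tau^{d+1})$. The following lemma, proved in Appendix~\ref{app:construction}, provides this accuracy.

Let $d_1\le\cdots\le d_J$ list each integer $l\in\{0,\dots,d\}$ exactly $l+1$ times, and set
\[
S(\tau)=\sum_{j=1}^J\tau^{d_j}=\sum_{l=0}^d(l+1)\tau^l.
\]

\begin{lemma}
\label{lem:balanced}
Let $g\notin\cO_d$ be a Schwartz function with $\|g\|_{L_2(\bR)}=1$. For all small $\tau>0$ there are operators $A_j\in\cW_{d_j}$ in one variable, and an operator $Y\ge0$ with a finite matrix in the Hermite basis, such that $\Phi=\sum_j\tau^{d_j}A_j^*YA_j$ satisfies
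\begin{enumerate}[(a)]
\item $\|\Phi\|_{L_2\to L_2}\le1+O(\tau^{d+1})$;
\item $\|\Phi g-g\|_{L_2}=O(\tau^{d+1})$;
\item $\langle YA_jg,A_lg\rangle=S(\tau)^{-1}\delta_{jl}+O(\tau^{d+1})$ for $1\le j,l\le J$.
\end{enumerate}
The implied constants depend only on $g$ and $d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
The first assertion is immediate, so assume $g\notin\cO_d$.

\textit{Step 1: the network.} For $\sigma\in\cO_d$, let $c_l=\dim(\cW_l\sigma/\cW_{l-1}\sigma)$, where $\cW_{-1}=\{0\}$. Then $c_l\le l+1$ for all $l$. Multiplying the equation for $\sigma$ by a power of $t$, we obtain an annihilating operator of total degree exactly $d$. Hence $c_d\le d$, and for $0<\tau\le1/2$,
\[
\sum_lc_l\tau^l\le Z(\tau):=(1-\tau)^{-2}-\tau^d=S(\tau)-\tau^d+O(\tau^{d+1}).
\]
After an affine change of variables, a nondegenerate unit is $u=\sigma_1\otimes\cdots\otimes\sigma_m$. For each $i$, choose a basis of $\bigcup_l\cW_l\sigma_i$ by successively extending a basis of $\cW_{l-1}\sigma_i$ to one of $\cW_l\sigma_i$, and give the new elements degree $l$. Then $\cW_ru$ is spanned by the tensor products of basis elements whose degrees sum to at most $r$. With \eqref{eq:subadditive}, this gives
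\begin{equation}
\label{eq:series}
H:=\sum_{r\ge0}h_F(r)\tau^r\le\frac{nZ(\tau)^m}{1-\tau}\le2nZ(\tau)^m.
\end{equation}

\textit{Step 2: the target.} Take $A_j$, $Y$ and $\Phi$ from Lemma~\ref{lem:balanced}. Put $\rho=g-\Phi g$, and let $\mu$ be the norm of the matrix in (c). We expand
\[
g^{\otimes m}=\sum_{I\subset\{1,\dots,m\}}f_I,
\]
where $f_I$ has the factor $\Phi g$ in the variables indexed by $I$ and the factor $\rho$ in the others.

Fix $I$. For $s\in\{1,\dots,J\}^I$, write $|s|=\sum_{i\in I}d_{s_i}$. Let $F_s$ be obtained from $F$ by applying the bounded operator $Y^{1/2}A_{s_i}$ in the variable $x_i$ for each $i\in I$. Let $e_s$ be the product function with the factor $Y^{1/2}A_{s_i}g$ for $i\in I$ and the factor $\rho$ for $i\notin I$. By the definition of $\Phi$,
\[
\langle F,f_I\rangle=\sum_s\tau^{|s|}\langle F_s,e_s\rangle,\qquad\sum_s\tau^{|s|}\|F_s\|^2\le\|\Phi\|^{|I|}\|F\|^2.
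\]
The Gram matrix of $(e_s)$ has norm $\mu_I:=\mu^{|I|}\|\rho\|^{2(m-|I|)}$.

The operator $Y^{1/2}$ has a Schwartz kernel, so it acts in any one variable on tempered distributions. The functions $F_s$ with $|s|=r$ are thus images of elements of $\cW_rF$ under a single linear map, and they span a space of dimension at most $h_F(r)$. We apply Lemma~\ref{lem:rank} for each $r$, and then the Cauchy--Schwarz inequality in $r$:
\[
|\langle F,f_I\rangle|\le\sum_r\tau^r\big(\mu_Ih_F(r)\big)^{1/2}\Big(\sum_{|s|=r}\|F_s\|^2\Big)^{1/2}\le\big(\mu_IH\|\Phi\|^{|I|}\big)^{1/2}\|F\|.
\]
Summing over $I$ and using \eqref{eq:series}, we obtain
\[
|\langle F,g^{\otimes m}\rangle|^2\le2n\kappa^m\|F\|^2,\qquad\kappa:=Z(\tau)\left(\sqrt{\mu\|\Phi\|}+\|\rho\|\right)^2.
\]
By Lemma~\ref{lem:balanced},
\[
\kappa=\frac{Z(\tau)}{S(\tau)}+O(\tau^{d+1})=1-\tau^d+O(\tau^{d+1}).
\]
Fix $\tau$, depending only on $g$ and $d$, so small that $\kappa<1$. The theorem follows from \eqref{eq:distance}.
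\end{proof}

\begin{remark}[More factors than variables]
Choi and Han note that density persists for $k>m$. Additional factors can nevertheless reduce the number of units exponentially. The Rudin--Shapiro signs $\epsilon_b$ satisfy $|\sum_{b<R}\epsilon_bz^b|\le5\sqrt R$ for $|z|=1$; see \cite{rudin}. Let $g$ have period $1/R$ and equal $\epsilon_b$ on $[b/R^2,(b+1)/R^2)$ for $0\le b<R$. The Fourier transform of one period of $g$ is bounded by $5\sqrt R\min\{R^{-2},2/|\xi|\}$. After centering and multiplication by $c\sqrt R$, this period is therefore $R$-admissible with $N=R^2$, and Theorem~\ref{thm:locality} gives
\[
\|g^{\otimes m}-F\|_{L_2(Q)}^2\ge1-n(CK/R)^m.
\]
Almost everywhere on $Q$, the function $g^{\otimes m}$ is one unit with the sign activation and at most $mR^2$ factors. Thus a single such unit with $Cm(k/m)^6$ factors stays at distance at least $1/2$ from every sum of $2^m$ such units with $k$ factors.
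\end{remark}

\begin{remark}[Sums of small deep networks]
A ReLU network of any depth with $k\ge m$ neurons is affine on each of at most $2^k$ polytopes, each cut out of $Q$ by $k$ inequalities. By \eqref{eq:polytope}, it satisfies Lemma~\ref{lem:unit} with $K_0=C^{k/m}$. Theorems~\ref{thm:locality} and~\ref{thm:depth} therefore hold, with $K=C^{k/m}$, for arbitrary linear combinations of $n$ such networks.
\end{remark}

\appendix
\section{Construction of the one-dimensional operators}
\label{app:construction}

This appendix proves Lemma~\ref{lem:balanced}. We first solve the required identities exactly in formal power series, and then cut off the solution in the Hermite basis.

\subsection{A formal solution}

Let $\cW=\bigcup_r\cW_r$ in one variable. Since $g\notin\cO_d$, the form $\langle Ag,A'g\rangle$ is an inner product on $\cW_d$. The Gram--Schmidt process gives an orthonormal basis $E_1=1,E_2,\dots,E_J$ with $E_j\in\cW_{d_j}$.

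Regard $\tau$ as a real formal variable. Let $W\in1+\tau\cW[[\tau]]$ be formally self-adjoint. The Hermitian form
\[
(A,A')\mapsto\frac{\langle WAg,A'g\rangle}{\langle Wg,g\rangle}
\]
takes values in $\bC[[\tau]]$, and its matrix in the basis $(E_j)$ is the identity modulo $\tau$. The Gram--Schmidt process for this form requires only inverses and square roots of real series with constant term $1$. It produces an orthonormal system $A_j(W)\in\cW_{d_j}[[\tau]]$ with $A_1(W)=1$. For every $l$, the class of $A_j(W)$ modulo $\tau^l$ depends only on that of $W$.

Since $d_j\ge1$ for $j\ge2$, the map
\[
W\mapsto1-\sum_{j\ge2}\tau^{d_j}A_j(W)^*\,W\,A_j(W)
\]
preserves the set of such $W$, and it sends series that agree modulo $\tau^l$ to series that agree modulo $\tau^{l+1}$. It therefore has a fixed point $W$. With $\lambda=\langle Wg,g\rangle$, this fixed point satisfies
\[
\sum_{j=1}^J\tau^{d_j}A_j(W)^*WA_j(W)=1,\qquad\langle WA_j(W)g,A_l(W)g\rangle=\lambda\delta_{jl}.
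\]
Applying the first identity to $g$ and pairing with $g$ gives $\lambda S(\tau)=1$.

Let $A_j$ be the truncation of $A_j(W)$ after the term $\tau^d$, and define
\[
\cE(X)=\sum_{j\ge2}\tau^{d_j}A_j^*XA_j,\qquad W_0=\sum_{l=0}^{2d+1}(-\cE)^l(1).
\]
By the fixed point equation, $W_0\equiv W$ modulo $\tau^{d+1}$. Both $W_0$ and the $A_j$ are polynomials in $\tau$ with coefficients in $\cW$, so from now on $\tau$ may be a small positive number. We have proved that
\begin{equation}
\label{eq:formal}
\langle W_0A_jg,A_lg\rangle=S(\tau)^{-1}\delta_{jl}+O(\tau^{d+1}).
\end{equation}

\subsection{Truncation in the Hermite basis}

We identify operators with their matrices in the basis of Hermite functions, indexed by $p,q\ge0$. By the recurrence relations for these functions, the $(p,q)$ entry of a fixed $A\in\cW_r$ vanishes for $|p-q|>r$ and is $O((1+p)^{r/2})$. We also use the fact that the Hermite coefficients of a Schwartz function decay faster than any power.

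All matrices below are banded, with bandwidth bounded in terms of $d$. The norm of such a matrix is at most a constant times the supremum of its entries. The entry $\cE(X)_{pq}$ involves only the entries $X_{p'q'}$ with $|p-p'|\le d$ and $|q-q'|\le d$.

Let $M=\lceil\tau^{-1/2}\rceil$. Let $X$ be the diagonal matrix with $X_{pp}=1$ for $p\le M$ and $X_{pp}=1/2$ for $p>M$, and let $\Pi$ be the projection onto the indices $p\le3M$. Set
\[
Y'=\sum_{l=0}^{2d+1}(-\cE)^l(X),\qquad Y=\Pi Y'\Pi,\qquad\Phi=Y+\cE(Y).
\]
Since $A_1=1$, this is the operator $\Phi$ of the lemma.

For $j\ge2$, the entries of $\tau^{d_j/2}A_j$ with indices at most $5M$ are $O(\tau^{1/4})$. Consequently, for small $\tau$,
\begin{equation}
\label{eq:entries}
\cE^l(X)_{pq}=O(\tau^{l/2}),\qquad p,q\le4M,\quad l\le2d+2.
\end{equation}
On the range of $\Pi$, the Hermitian matrix $Y$ thus differs from $X\ge1/2$ by $O(\tau^{1/2})$ in norm. Hence $Y\ge0$.

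Write $\Phi=\Pi X+\Delta$. All entries of $\Delta=(Y-\Pi X)+\cE(Y)$ are $O(\tau^{1/2})$. If $\min(p,q)\le2M$, the cutoff $\Pi$ does not affect the $(p,q)$ entry of $\Phi$. Since
\[
Y'+\cE(Y')=X-\cE^{2d+2}(X),
\]
estimate \eqref{eq:entries} gives $\Delta_{pq}=O(\tau^{d+1})$ for these indices. Therefore
\[
\Phi=\Pi X+\Delta_1+\Delta_2,\qquad\|\Delta_1\|=O(\tau^{d+1}),\quad\|\Delta_2\|=O(\tau^{1/2}),
\]
where $\Delta_2$ is the part of $\Delta$ with $p,q>2M$.

The matrix $\Pi X+\Delta_2$ is block diagonal. Its block with indices at most $2M$ has norm $1$, and the other block has norm at most $\frac12+O(\tau^{1/2})\le1$. This proves (a).

The matrix $\Pi X+\Delta_2-1$ is uniformly bounded and annihilates the Hermite functions with indices at most $M$. The remaining part of $g$ is smaller than any power of $\tau$. This proves (b).

Finally, the entries of $Y-W_0$ vanish when $\min(p,q)\le M/2$, because only entries of $X$ with indices at most $M$ enter there. The other entries are bounded by a fixed polynomial in $p$, uniformly in $\tau$. The functions $A_jg$ form a bounded family in the Schwartz space. Hence $\langle(Y-W_0)A_jg,A_lg\rangle$ is smaller than any power of $\tau$, and (c) follows from \eqref{eq:formal}. \qed

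\end{document}
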